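\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\tref}{\bm{t}_{\mathrm{ref}}}
\newcommand{\tsig}{\bm{t}_{j^*}}
\newcommand{\bh}{\hat{\bm{\beta}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{^{\intercal}}

\begin{document}

\title{\bf BREAD Revisited: A Short Proof of Asymptotic Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anomaly diagnosis asks which features are responsible for an alarm. The BREAD
method of Qiu, Goedhart, Kurtz and Zwetsloot answers this question with a
weighted ridge regression on samples near the anomaly and near a normal
reference point. Their main theorem says that the unshifted features receive a
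vanishing share of the coefficient vector as the shift size $\delta$ grows. Its
proof uses a Schur-complement reduction and ten lemmas. We give a direct proof
under the same assumptions, based on comparing the ridge fit with one explicit
linear function. The argument needs no matrix estimates and no auxiliary lemmas.
It also improves the rate from $O(\delta^{-1})$ to $O(\delta^{-2})$, and an
example shows that this rate is optimal.
\end{abstract}

\section{Introduction}

An alarm from a black-box monitoring model is useful only if it can be traced to
particular process variables. LIME \citep{ribeiro2016} ranks the variables by
fitting a linear surrogate near the flagged observation. Baseline-Referenced
Explanations for Anomaly Diagnosis (BREAD), introduced by \citet{qiu2026}, adds
a second group of samples near a normal reference point, so that the surrogate
describes the passage from normal to anomalous behaviour.

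The main guarantee for BREAD is asymptotic sparsity
\citep[Theorem~3.3]{qiu2026}. As the distance $\delta$ between the two points
grows, the coefficients of the unshifted features become negligible relative to
those of the shifted features. The original proof starts from the closed form of
the estimator. It therefore has to expand weighted means and covariances and to
follow their errors through a block matrix inverse.

We work with the residuals instead. Rescale the outputs so that the two groups
have means $0$ and $1$. The linear function that rises from $0$ to $1$ along the
shift has a very small ridge objective, so the optimal fit has small weighted
residuals. This one fact controls both sides of the coefficient ratio. The
unshifted coefficients are weighted sums of residuals times sampling
perturbations, which makes them $O(\delta^{-3})$. Meanwhile, the fit must rise
by about $1$ over a distance of about $\delta$, so its slope is at least of
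order $\delta^{-1}$.

This note makes three contributions:
\begin{itemize}
\item We prove the asymptotic sparsity theorem at full strength, using one
evaluation of the objective, one derivative, and the Cauchy--Schwarz inequality.
\item We obtain the rate $O(\delta^{-2})$ from the same argument and show that it
cannot be improved under these assumptions.
\item We identify the limiting direction of the coefficients, which implies
exact recovery of the shifted features for large shifts.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:method}
states the setting and the results. Section~\ref{sec:examples} gives two
examples, and Section~\ref{sec:conclusion} discusses the scope of the results.
The proof of the theorem is in Appendix~\ref{app:proof}.

\section{Related Work}\label{sec:related}

The closest work is \citet{qiu2026}, to whom the method, the assumptions and the
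sparsity theorem are due. Their Appendix~C contains the only earlier proof that
we know of. After a Schur-complement reduction, it uses five lemmas on weights,
samples and weighted means, and five more on the blocks of the linear system and
its solution, to reach the rate $O(\delta^{-1})$. We keep their first
observation, that the kernel weights tend to one on the core samples and decay
exponentially on the others, and we verify it directly. Like them, we bound the
unshifted coefficients from above and the shifted coefficients from below. The
simplification is that both bounds now follow from a single residual estimate.

Other analyses of linear surrogates concern different regimes.
\citet{garreau2020} study the coefficients of LIME when the number of samples is
large, and \citet{tan2023} show that small kernel weights can make its ridge
penalty dominate. \citet{tsigler2025} describe the ridge solution for two random
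clusters in high dimension. They write each sample as a label times a mean
vector plus a perturbation, as we do below for a deterministic, weighted design.

Both tools in our proof are classical. Bounding residuals by evaluating a
penalised objective at the noise-free solution is a standard step in Tikhonov
regularisation \citep{engl1996}. Expressing the ridge coefficients as a
combination of the samples, with multipliers proportional to the residuals, is
the dual form of ridge regression \citep{saunders1998}. Each takes one line here,
and the proof relies on no result from these references.

\section{Method and Guarantees}\label{sec:method}

\subsection{Problem Description}

A monitoring model $f:\mathbb{R}^d\to\mathbb{R}$ assigns an anomaly score to each
observation. We are given a normal reference point $\tref$ and a flagged
observation
\begin{equation}\label{eq:shift}
\tsig=\tref+\delta\bm{u},\qquad \delta>0,\quad \|\bm{u}\|=1,
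\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The shifted features form the set
$\cK=\{\ell:u_\ell\neq0\}$, and its complement $\cR$ is assumed nonempty.
Subscripts $\cK$ and $\cR$ denote the corresponding subvectors.

\subsection{Framework}

BREAD uses samples $\bm{z}_1,\dots,\bm{z}_n\in\mathbb{R}^d$ with outputs
$y_i=f(\bm{z}_i)$. The indices are split into two groups $I_0$ and $I_1$ of size
$n/2$, whose centres are $\tref$ and $\tsig$, respectively. For a kernel width
$\sigma>0$, sample $i$ receives the weight
\begin{equation}\label{eq:weight}
\pi_i=\exp\left(-\frac{\|\bm{z}_i-\tref\|\,\|\bm{z}_i-\tsig\|}{\sigma^2}\right)
\in(0,1].
\end{equation}
For a penalty $\lambda>0$, the surrogate $(\bh,\hat\beta_0)$ is the unique
minimiser of
\begin{equation}\label{eq:objective}
F(\bm{\beta},\beta_0)
=\sum_{i=1}^n\pi_i\,(y_i-\bm{\beta}\T\bm{z}_i-\beta_0)^2+\lambda\|\bm{\beta}\|^2 .
\end{equation}
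This is the estimator in equations (3)--(4) of \citet{qiu2026}; see
Appendix~\ref{app:closed}. The top-$K$ diagnosis consists of the $K$ features
with the largest $|\hat\beta_\ell|$.

\subsection{Analytical Properties}

We let $\delta\to\infty$ with $n$, $\sigma$ and $\lambda$ fixed, as in
\citet{qiu2026}. The samples, outputs and index sets may depend on $\delta$,
although the notation does not show this. Let $\bm{e}_i$ be $\bm{z}_i$ minus the
centre of its group. Let $\bar y_s$ be the mean output over $I_s$, and put
$\Delta=\bar y_1-\bar y_0$. The next two conditions restate Assumptions~3.1
and~3.2 of that paper. All constants in them are independent of $\delta$.

\begin{assumption}[Sample geometry]\label{ass:geometry}
There are core sets $J_0\subset I_0$ and $J_1\subset I_1$ with
$|J_0|=|J_1|\geq1$, and constants $c,\rho_0,\rho>0$, such that
$\|\bm{e}_i\|\leq c/\delta^2$ for $i\in J_0\cup J_1$ and
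$\rho_0\leq\|\bm{e}_i\|\leq\rho$ for all other $i$.
\end{assumption}

\begin{assumption}[Outputs]\label{ass:outputs}
For some constants $B_y<\infty$ and $c_\Delta,c_y>0$, we have
$\Delta\geq c_\Delta$ and, for $s=0,1$,
\[
|y_i-\bar y_s|\leq B_y\quad(i\in I_s),\qquad
|y_i-\bar y_s|\leq c_y/\delta\quad(i\in J_s).
\]
\end{assumption}

No upper bound on $\Delta$ and no smoothness of $f$ are required.

\begin{theorem}[Asymptotic sparsity]\label{th:main}
Under \eqref{eq:shift} and Assumptions~\ref{ass:geometry}--\ref{ass:outputs},
we have $\bh_{\cK}\neq\bm{0}$ for all large $\delta$, and
\[
\epsilon:=\frac{\|\bh_{\cR}\|}{\|\bh_{\cK}\|}=O(\delta^{-2}).
\]
In particular, $\epsilon$ tends to zero as $\delta\to\infty$.
\end{theorem}

The last assertion is Theorem~3.3 of \citet{qiu2026}. By itself, a small ratio
$\epsilon$ does not ensure that every shifted feature outranks every unshifted
one. The estimates in Appendix~\ref{app:proof} give this as well.

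\begin{corollary}[Exact recovery]\label{cor:recovery}
Under the same assumptions,
$\|(\delta/\Delta)\,\bh-\bm{u}\|=O(\delta^{-1})$. Hence, for fixed $\bm{u}$ and
$K=|\cK|$, the top-$K$ diagnosis equals $\cK$ for all large $\delta$.
\end{corollary}

\section{Examples}\label{sec:examples}

Both examples have $d=2$, $\tref=(0,0)$ and $\tsig=(\delta,0)$. Neither is
needed for the proof.

\subsection{Optimality of the Rate}

Let $f(x_1,x_2)=\min\{|x_1|,1\}+\operatorname{sgn}(x_2)\sqrt{|x_2|}$ and
$\delta>1$. For $s=0,1$, let group $s$ consist of the core samples
$(s\delta,\pm\delta^{-2})$ and the non-core samples $(s\delta,\pm1)$. Their
outputs are $s\pm\delta^{-1}$ and $s\pm1$, so both assumptions hold with all
constants equal to $1$. The four core samples share a weight $v\to1$, and the
other four share a weight $w\leq e^{-\delta/\sigma^2}$. By symmetry, the matrix
$A$ of Appendix~\ref{app:closed} is diagonal, and
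\[
\hat\beta_1=\frac{(v+w)\delta}{(v+w)\delta^2+\lambda},\qquad
\hat\beta_2=\frac{4v\delta^{-3}+4w}{4v\delta^{-4}+4w+\lambda}.
\]
Thus $\delta^2\epsilon\to4/\lambda$, and the exponent in Theorem~\ref{th:main}
is optimal.

\subsection{A Quadratic Score}

\citet{qiu2026} contrast BREAD with LIME using
$f(x_1,x_2)=x_1^2+\gamma x_1x_2$, where $\gamma\neq0$. This score can violate
Assumption~\ref{ass:outputs}, since its values at $(\delta,0)$ and $(\delta,1)$
differ by $|\gamma|\delta$. However, Assumption~\ref{ass:geometry} alone gives
$f(\bm{z}_i)/\delta^2=f(\bm{z}_i/\delta)=s+O(\delta^{-1})$ for $i\in I_s$. After
division by $\delta^2$, the outputs therefore satisfy \eqref{eq:model} and
\eqref{eq:small} below, which is all that our proof uses about them. Hence
$\epsilon=O(\delta^{-2})$ for this score too.

\section{Conclusion and Limitation}\label{sec:conclusion}

The asymptotic sparsity of BREAD follows from the fact that a linear function of
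the shift direction already fits the weighted data well. This gives a short
proof, the optimal rate, and exact recovery for large shifts.

Two limitations of the setting remain. First, the number of samples is fixed,
and our constants depend on it. Second, $\cK$ is the support of the observed
displacement $\tsig-\tref$. If that displacement contains noise in every
coordinate, a guarantee for the underlying fault requires a model of the noise.

\appendix

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Analytical Form of the Estimator}\label{app:closed}

This appendix only matches our definition with the formula of \citet{qiu2026}.
Let $\bm{\mu}$ and $\mu_y$ be the $\pi$-weighted means of the samples and the
outputs, and put
\[
A=\sum_i\pi_i(\bm{z}_i-\bm{\mu})(\bm{z}_i-\bm{\mu})\T,\qquad
\bm{b}=\sum_i\pi_i(\bm{z}_i-\bm{\mu})(y_i-\mu_y).
\]
For given $\bm{\beta}$, the unique best intercept is
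$\mu_y-\bm{\beta}\T\bm{\mu}$. With this intercept, $F$ equals
$\bm{\beta}\T(A+\lambda\bm{I}_d)\bm{\beta}-2\bm{b}\T\bm{\beta}$ plus a constant.
Since $A$ is positive semidefinite, the unique minimiser is
$\bh=(A+\lambda\bm{I}_d)^{-1}\bm{b}$, which is their equation~(4).

\section{Sparsity Proof}\label{app:proof}

\subsection{Notation and Setup}

Throughout, $\delta$ is large, and implied constants depend only on $n$,
$\sigma$, $\lambda$ and the constants in the assumptions.

Translate all points by $-\tref$, and replace each $y_i$ by
$(y_i-\bar y_0)/\Delta$. The weights are unchanged, the intercept absorbs both
translations, and $\bh$ is divided by $\Delta$. Thus $\epsilon$ is unchanged.
Writing $s_i=s$ for $i\in I_s$, we now have
\begin{equation}\label{eq:model}
\bm{z}_i=s_i\delta\bm{u}+\bm{e}_i,\qquad y_i=s_i+\eta_i .
\end{equation}
By the assumptions, including $\Delta\geq c_\Delta$, all $\bm{e}_i$ and $\eta_i$
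are bounded, and on the core they are $O(\delta^{-2})$ and $O(\delta^{-1})$,
respectively.

The distances from $\bm{z}_i$ to the two centres are $\|\bm{e}_i\|$ and
$\delta+O(1)$. Hence \eqref{eq:weight} gives $\pi_i\geq1/2$ on the core and
$\pi_i\leq e^{-\rho_0\delta/(2\sigma^2)}$ elsewhere. Therefore, for every $i$,
\begin{equation}\label{eq:small}
\sqrt{\pi_i}\,\|\bm{e}_i\|=O(\delta^{-2}),\qquad
\sqrt{\pi_i}\,|\eta_i|=O(\delta^{-1}).
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Let $r_i=y_i-\bh\T\bm{z}_i-\hat\beta_0$ be the residuals.

\emph{The weighted residuals are small.} By minimality, \eqref{eq:model} and
\eqref{eq:small},
\begin{equation}\label{eq:compare}
\sum_i\pi_ir_i^2+\lambda\|\bh\|^2
\leq F\Bigl(\frac{\bm{u}}{\delta},0\Bigr)
=\sum_i\pi_i\Bigl(\eta_i-\frac{\bm{u}\T\bm{e}_i}{\delta}\Bigr)^2
+\frac{\lambda}{\delta^2}
=O(\delta^{-2}).
\end{equation}
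Thus $\sqrt{\pi_i}\,|r_i|=O(\delta^{-1})$ for every $i$.

\emph{The unshifted coefficients are small.} The gradient of $F$ in $\bm{\beta}$
vanishes at the minimiser, so $\lambda\bh=\sum_i\pi_ir_i\bm{z}_i$. Since
$\bm{u}_{\cR}=\bm{0}$, we have $\bm{z}_{i,\cR}=\bm{e}_{i,\cR}$, and hence
\begin{equation}\label{eq:upper}
\lambda\|\bh_{\cR}\|
\leq\sum_i\bigl(\sqrt{\pi_i}\,|r_i|\bigr)\bigl(\sqrt{\pi_i}\,\|\bm{e}_i\|\bigr)
=O(\delta^{-3}).
\end{equation}

\emph{The full coefficient vector is larger.} Choose $p\in J_0$ and $q\in J_1$.
Their weights are at least $1/2$, so $r_p,r_q,\eta_p,\eta_q$ are all
$O(\delta^{-1})$, and
\begin{equation}\label{eq:rise}
\bh\T(\bm{z}_q-\bm{z}_p)=(y_q-r_q)-(y_p-r_p)=1+O(\delta^{-1}).
\end{equation}
As $\|\bm{z}_q-\bm{z}_p\|=\delta+O(1)$, the Cauchy--Schwarz inequality gives
$\|\bh\|\geq1/(2\delta)$.

By \eqref{eq:upper}, it follows that
$\|\bh_{\cK}\|\geq\|\bh\|-\|\bh_{\cR}\|\geq1/(3\delta)$, and so
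$\epsilon\leq3\delta\,\|\bh_{\cR}\|=O(\delta^{-2})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:recovery}}

\begin{proof}
Keep the normalisation above, and let $P$ be the orthogonal projection onto
$\bm{u}^{\perp}$. Since $P\bm{z}_i=P\bm{e}_i$, the argument for \eqref{eq:upper}
also gives $\|P\bh\|=O(\delta^{-3})$. By \eqref{eq:compare},
$\|\bh\|=O(\delta^{-1})$. Substituting
$\bm{z}_q-\bm{z}_p=\delta\bm{u}+\bm{e}_q-\bm{e}_p$ into \eqref{eq:rise} therefore
yields $\delta\,\bm{u}\T\bh=1+O(\delta^{-1})$. Hence
\[
\|\delta\bh-\bm{u}\|\leq|\delta\,\bm{u}\T\bh-1|+\delta\|P\bh\|=O(\delta^{-1}).
\]
Undoing the normalisation gives the first claim. Once this error is below
$\frac12\min_{\ell\in\cK}|u_\ell|$, every coefficient in $\cK$ exceeds every
coefficient in $\cR$ in absolute value, which gives the second.
\end{proof}

\end{document}
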